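# Exponential Tilt Shift in Multinomial Classification: Identifiability without Anchor Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under exponential tilt shift, each class of the source (training) distribution is reweighted by its own log-linear function of the features. The model is used to adapt classifiers to unlabelled target (test) data, but only sufficient conditions for its identifiability have been available. For continuous features, we derive necessary and sufficient conditions. The model is generically identifiable if and only if no source class is a tilt of another one. A given target is locally identified if and only if its class-conditional feature distributions are linearly independent. With $K$ classes, the unlabelled data always determine these distributions up to at most $(2K)!/(K+1)!$ alternatives, and this dimension-free bound is sharp up to a factor exponential in $K$. The generic criterion and the bound extend to infinite-dimensional models such as Gaussian kernel tilts. In addition, we show that the optimal local estimation rate in finite dimension is generically $n^{-1/2}$, and that for two classes it is $n^{-1/2}$, $n^{-1/4}$ or $n^{-1/6}$ according to an explicit criterion.

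## 1. Introduction

A classifier is often deployed on a population whose joint distribution of features and labels differs from the one it was trained on. If no labels are observed in the new population, correcting for this dataset shift requires a model of the change. Under covariate shift, the importance weight depends only on the features. Under prior probability shift, it depends only on the label, and it is identified exactly when the class-conditional feature distributions are linearly independent (Yakowitz and Spragins [1], Garg et al. [2]).

Maity et al. [3] proposed the weight $\exp(\alpha_y+\theta_y\cdot T(x))$, where $T$ is a feature map. This "exponential tilt" lets every class drift in its own direction. The parameters are fitted by matching the reweighted source features to the target features, so the method depends on this match being unique.

Maity et al. showed that uniqueness can fail through label switching. They proved it under the assumption that every class has a sufficiently rich "anchor set", a region of the feature space in which no other class occurs. This assumption excludes every source with strictly positive posterior class probabilities. For the related sparse joint shift, Chen et al. [4] require the classes to remain linearly independent after conditioning on the shifted features, which is impossible if all features are shifted. Choi [5] recently returned to the identification question for exponential tilts and referred to the sufficient conditions of [3]. To our knowledge, it has remained open which sources make the model identifiable, and how large the ambiguity can be otherwise.

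In this paper, we answer both questions for continuous features. The matching condition is a linear equation whose unknowns lie in a multiplicative group. General bounds on the number of solutions of such equations depend on the rank of the group (Evertse and Zannier [6]), which is infinite here. We instead compare leading terms, a device that Teicher [7] used for finite mixtures, and count the possible courses of a Gaussian elimination.

The paper is organised as follows:

- Section 2 "Setting and notation" states the model and the assumption on the features.
- Section 3 "A normal form for tilted functions" shows that linear relations between tilted functions force their slopes into boundedly many patterns (Lemma 2).
- Section 4 "Identifiability" presents the bound on the ambiguity (Theorem 1), its near-sharpness (Proposition 2), and the criteria for local and generic identifiability (Corollaries 1 and 2).
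- Section 5 "Estimation rates" determines optimal local rates for generic targets (Theorem 3) and for two classes (Theorem 4).
- Section 6 "Sample selection bias" applies the results to labels that are missing not at random.
- Section 7 "Conclusions" lists limitations and open questions.

## 2. Setting and Notation

Let $X$ denote the features and $Y\in[K]=\{1,\dots,K\}$ the label, with $K\ge2$. The source distribution $P$ satisfies $P[Y=k]>0$ for all $k$, and its posterior class probabilities are $\eta_k=P[Y=k\mid X]$. We write $L^0$ for the ring of real measurable functions of $X$, modulo $P$-null sets.

**Assumption 1.** The space of log-weights $\mathcal M\subset L^0$ is a real linear space that contains the constants. If $u_1,\dots,u_r\in\mathcal M$ have pairwise non-constant differences and $c\in\mathbb R^r\setminus\{0\}$, then
$$P\Big[\sum_{j=1}^r c_je^{u_j}=0\Big]=0.$$

Assumption 1 is in force throughout. It places no restriction on the $\eta_k$. Applied to $e^u-1$, it shows that every non-zero $u\in\mathcal M$ is non-zero almost surely.

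**Proposition 1.** *Let $Z$ be an $\mathbb R^p$-valued function of $X$ with a Lebesgue density. Assumption 1 holds for every linear space that contains the constants and consists of functions $g(Z)$, where $g$ is entire on $\mathbb C^p$ and real on $\mathbb R^p$.*

**Proof.** We use Borel's theorem (see Lang [8], Chapter VII): exponentials of finitely many entire functions on $\mathbb C$ with pairwise non-constant differences are linearly independent over $\mathbb C$.

Let $g_1,\dots,g_r$ have pairwise non-constant differences. A non-zero real-analytic function on $\mathbb R^p$ vanishes only on a Lebesgue null set. Hence there is $v\in\mathbb R^p$ with $(g_i-g_j)(v)\ne(g_i-g_j)(0)$ for all $i\neq j$. By Borel's theorem, $\sum_jc_je^{g_j}$ does not vanish identically on the line $\mathbb Rv$. Its zero set in $\mathbb R^p$ is therefore a null set. ∎

Affine functions of $Z=T(X)$ give the model of [3]. Proposition 1 also covers polynomials of unbounded degree and the reproducing kernel Hilbert space of a Gaussian kernel, with the constants added. If $X$ has a density, it covers the last-layer features of feed-forward networks with an entire activation function, such as GELU, whatever their width.

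We fix a subspace $\Gamma$ with $\mathcal M=\mathbb R\oplus\Gamma$.

**Definition 1.** A probability measure $Q$ is a *tilt* of $P$ if $dQ/dP=e^{m_Y(X)}$ for some $m=(m_1,\dots,m_K)\in\mathcal M^K$. Writing $m_k=\alpha_k+\gamma_k$ with $\alpha_k\in\mathbb R$ and $\gamma_k\in\Gamma$, we call the $\gamma_k$ the *slopes* of $Q$.

The measure $Q$ determines $m$, because two elements of $\mathcal M$ that agree on $\{\eta_k>0\}$ are equal. The general formulae for the feature density and the posterior probabilities under dataset shift (Tasche [9], Corollaries 1 and 2) here read
$$q_k=\eta_ke^{m_k},\qquad h=\frac{dQ_X}{dP_X}=\sum_{k=1}^Kq_k,\qquad Q[Y=k\mid X]=\frac{q_k}{h}.\tag{1}$$
The class-conditional feature distribution $Q_k$ has a $P_X$-density proportional to $\eta_ke^{\gamma_k}$, so it depends on $m$ only through $\gamma_k$.

**Definition 2.** The *candidates* for a tilt $Q$ are the tilts $Q'$ with $Q'_X=Q_X$. The tilt $Q$ is *identified* if it is its only candidate. If $\dim\mathcal M<\infty$, it is *locally identified* if its parameter $m$ is isolated among those of its candidates.

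**Definition 3.** Classes $j$ and $k$ are *twins* if $\eta_j=e^u\eta_k$ for some $u\in\mathcal M$. If a permutation $\sigma$ maps every class to itself or to a twin, the tilt given by $q'_k=q_{\sigma(k)}$ is a *label switch* of $Q$.

By (1), every label switch is a candidate.

## 3. A Normal Form for Tilted Functions

The first lemma provides coordinates in which tilting acts as a translation, even though the functions being tilted are arbitrary.

**Lemma 1.** *For any $f_1,\dots,f_N\in L^0$, there are $w_1,\dots,w_s\in L^0$ such that the functions $e^\gamma w_r$, $(\gamma,r)\in\Gamma\times[s]$, are linearly independent over $\mathbb R$, and their real span $\mathcal W$ contains all $f_i$.*

**Proof.** Let $R$ be the real span of $\{e^\gamma:\gamma\in\Gamma\}$, a subring of $L^0$. By Assumption 1, the $e^\gamma$ form a basis of $R$, and every non-zero element of $R$ is invertible in $L^0$. The quotients of elements of $R$ therefore form a field $\mathbb F\subset L^0$, and $L^0$ is a vector space over $\mathbb F$.

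Choose an $\mathbb F$-basis of the $\mathbb F$-span of the $f_i$. Divide it by a common denominator of the coordinates of the $f_i$. In the resulting basis $w_1,\dots,w_s$, all these coordinates lie in $R$. The independence claim follows from the independence of the $w_r$ over $\mathbb F$ and of the $e^\gamma$ over $\mathbb R$. ∎

Give $\Gamma$ a translation-invariant total order, for instance the lexicographic order for an ordered algebraic basis. Order $\Gamma\times[s]$ lexicographically. For $0\ne f\in\mathcal W$, let $\operatorname{lead}f$ be the largest index at which $f$ has a non-zero coefficient. For a finite-dimensional subspace $V\subset\mathcal W$, put $\operatorname{lead}V=\{\operatorname{lead}f:0\ne f\in V\}$. We need three facts:

- **(L1)** $|\operatorname{lead}V|=\dim V$, as one sees from a basis in echelon form.
- **(L2)** Subspaces with pairwise disjoint sets of leading indices form a direct sum, since the largest leading term in a sum of their elements cannot cancel.
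- **(L3)** Multiplying $V$ by $e^\gamma$ adds $\gamma$ to the first component of each element of $\operatorname{lead}V$.

For $B\subset[N]$ and $\gamma\in\Gamma^B$, let $V_B$ be the real span of $\{e^{\gamma_i}f_i:i\in B\}$. A *pattern* on $B$ is an element of $\Gamma^B$, modulo adding one element of $\Gamma$ to all coordinates. We write $C_j=(2j)!/(j!\,(j+1)!)$ for the Catalan numbers.

**Lemma 2.** *Let $f_1,\dots,f_N\in L^0$. For each non-empty $B\subset[N]$, there is a set $\mathcal S_B$ of patterns on $B$ with*
$$|\mathcal S_B|\le(b-1)!\,C_{b-1}=\frac{(2b-2)!}{b!},\qquad b=|B|,\tag{2}$$
*such that the following holds. For every $\gamma\in\Gamma^N$, the set $[N]$ can be partitioned into blocks $B$ so that the pattern of $\gamma|_B$ lies in $\mathcal S_B$ and the spaces $V_B$ form a direct sum.*

**Proof.** The construction resembles the parking scheme of Konheim and Weiss [10]: a new function moves on until its leading index finds a free place.

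*Step 1: Definition of $\mathcal S_B$.* For $|B|=1$, take the only pattern. For $|B|>1$, let $k=\max B$. A *recipe* consists of

- an ordered partition $(B_1,\dots,B_r)$ of $B\setminus\{k\}$;
- a pattern in $\mathcal S_{B_i}$ for each $i$;
- an integer $1\le\tau_i\le|B_i|$ for each $i$.

To execute a recipe, fix $\gamma_k$ arbitrarily. When $\gamma$ has been fixed on $\{k\}\cup B_1\cup\dots\cup B_{i-1}$, form
$$F_{i-1}=\operatorname{lead}V_{\{k\}\cup B_1\cup\dots\cup B_{i-1}}\ \setminus\ \bigcup_{j<i}\operatorname{lead}V_{B_j}.\tag{3}$$
If $F_{i-1}$ is a singleton, choose the representative of the pattern on $B_i$ for which the $\tau_i$-th smallest element of $\operatorname{lead}V_{B_i}$ lies in $F_{i-1}$. By (L3), there is at most one such representative. If $F_{i-1}$ is not a singleton or no such representative exists, discard the recipe.

By (L3) again, the resulting pattern on $B$ does not depend on the choice of $\gamma_k$. Let $\mathcal S_B$ consist of all patterns obtained from recipes.

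*Step 2: Counting.* By induction on $b$, the number of recipes is at most
$$\sum_{r\ge1}\ \sum_{\substack{b_1+\dots+b_r=b-1\\ b_i\ge1}}\frac{(b-1)!}{\prod_ib_i!}\prod_i\big(b_i\,(b_i-1)!\,C_{b_i-1}\big)=(b-1)!\sum_{r\ge1}\ \sum_{\substack{b_1+\dots+b_r=b-1\\ b_i\ge1}}\prod_iC_{b_i-1}.$$
The last double sum counts the rooted plane trees with $b$ vertices by the sizes of the subtrees at the root. It equals $C_{b-1}$, which proves (2).

*Step 3: The partition.* Fix $\gamma\in\Gamma^N$. We show by induction on $k$ that $[k]$ has a partition into blocks $B$ whose patterns lie in $\mathcal S_B$ and whose sets $\operatorname{lead}V_B$ are pairwise disjoint. By (L2), this suffices.

Take such a partition of $[k-1]$. Start a new block $\{k\}$, and suppose that it has absorbed old blocks $B_1,\dots,B_{i-1}$. Its span has dimension at most $1+\sum_{j<i}\dim V_{B_j}$. Its set of leading indices contains the disjoint sets $\operatorname{lead}V_{B_j}$, $j<i$. Hence, by (L1), the set $F_{i-1}$ in (3) has at most one element.

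If this element exists and is a leading index of a remaining old block, call that block $B_i$ and absorb it. Otherwise, stop. On stopping, the leading indices of the new block are disjoint from those of all remaining blocks. If anything was absorbed, the absorptions execute a recipe, with $\tau_i$ the rank in $\operatorname{lead}V_{B_i}$ of the element of $F_{i-1}$. In either case, the pattern of the new block $B$ lies in $\mathcal S_B$. ∎

## 4. Identifiability

### 4.1. The Set of Candidates

**Theorem 1.** *Under Assumption 1, the following statements hold for every tilt $Q$.*

*(i) Its candidates have at most*
$$\frac{(2K)!}{(K+1)!}\ \le\ 4^KK!$$
*different slope vectors, and hence at most this many tuples of class-conditional feature distributions.*

*(ii) A candidate $Q'$ is the only one with its slope vector if $Q'_1,\dots,Q'_K$ are linearly independent. Otherwise, it lies inside a line segment of candidates that differ only in their prior class probabilities.*

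**Proof.** (i) Apply Lemma 2 to $f_k=\eta_k$, $k\le K$, and $f_{K+1}=h$. Given a candidate with slopes $\gamma'_k$, take the partition for $(\gamma'_1,\dots,\gamma'_K,0)$. Since the spaces $V_B$ form a direct sum, the terms of
$$\sum_{k=1}^Ke^{\alpha'_k}e^{\gamma'_k}\eta_k-h=0$$
sum to zero within each block. The first $K$ terms are non-negative and non-zero, so every block contains $K+1$. Thus there is only one block, and the pattern of $(\gamma'_1,\dots,\gamma'_K,0)$ lies in $\mathcal S_{[K+1]}$. This pattern determines the slopes, because the last coordinate is zero. The bound follows from (2) with $b=K+1$.

(ii) The candidates with the slopes of $Q'$ correspond to the positive vectors $\pi$ with $\sum_k\pi_kQ'_k=Q_X$. Linear independence makes $\pi$ unique. If $\sum_kd_kQ'_k=0$ with $d\ne0$, then $\pi+td$ is such a vector for all small $|t|$. ∎

**Corollary 1.** *If $\dim\mathcal M<\infty$, a tilt $Q$ is locally identified if and only if $Q_1,\dots,Q_K$ are linearly independent.*

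**Proof.** By Theorem 1(i), all sufficiently close candidates have the slopes of $Q$. Now apply Theorem 1(ii). ∎

Hence the class-specific slopes add no local ambiguity to that of prior probability shift. Globally, one might expect the $K!$ label switches to be the worst case. The next result shows that they are not, even when there are no twins.

**Proposition 2.** *Let $\mathcal M$ consist of the affine functions of one real feature. For all large $K$, there are a source on an interval, with a density and without distinct twins, and a tilt that has at least*
$$K!\,(e/2)^K\exp\big(-O(\sqrt K\log K)\big)$$
*locally identified candidates with pairwise different slope vectors.*

The proof is given in Appendix A.1. Together with Theorem 1, it shows that the largest possible number of slope vectors is $K!\,e^{\Theta(K)}$.

### 4.2. Uniqueness

**Theorem 2.** *Under Assumption 1, there are sets $\Delta_{ij}\subset\Gamma$, $1\le i<j\le K$, depending only on $P$ and $\mathcal M=\mathbb R\oplus\Gamma$, with $|\Delta_{ij}|\le(8K)^{2K-2}$ and the following property. If the slopes of a tilt $Q$ satisfy*
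$$\gamma_i-\gamma_j\notin\Delta_{ij}\qquad\text{for all }i<j,\tag{4}$$
*then the candidates for $Q$ are exactly its label switches.*

**Proof.** Apply Lemma 2 to the $2K$ functions $f_k=f_{K+k}=\eta_k$. Let $\Delta_{ij}$ be the set of values of $\gamma_i-\gamma_j$ over all patterns in $\mathcal S_B$ and all $B$ with $\{i,j\}\subset B\subset[2K]$. The bound (2) is non-decreasing in $b$, so
$$|\Delta_{ij}|\le2^{2K-2}\,\frac{(4K-2)!}{(2K)!}\le(8K)^{2K-2}.$$

Let $Q$ satisfy (4), and let $Q'$ be a candidate. Take the partition for $(\gamma_1,\dots,\gamma_K,\gamma'_1,\dots,\gamma'_K)$. The terms of $\sum_kq_k-\sum_kq'_k=0$ sum to zero within each block. All $q_k$ and $q'_k$ are non-negative and non-zero. Hence each block contains at least one index $\le K$ and at least one index $>K$.

By (4), no block contains two indices $\le K$. There are therefore exactly $K$ blocks, each with one index of either kind. This means that $q'_k=q_{\sigma(k)}$ for a permutation $\sigma$. By (1), $\eta_k=e^{m_{\sigma(k)}-m'_k}\eta_{\sigma(k)}$, so $Q'$ is a label switch. ∎

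**Corollary 2.** *Suppose that $\Gamma\ne\{0\}$ and that $E_P[e^u]<\infty$ for all $u\in\mathcal M$. The following statements are equivalent.*

*(i) No two distinct classes are twins.*

*(ii) There are finite sets $\Delta_{ij}$ such that every tilt satisfying (4) is identified.*

*(iii) At least one tilt with pairwise different prior class probabilities is identified.*

*If $\dim\mathcal M<\infty$, they are also equivalent to:*

*(iv) For Lebesgue-almost every slope vector, all tilts with these slopes are identified.*

**Proof.** Theorem 2 gives (i)⇒(ii), and (ii)⇒(iv) is clear. Since $\Gamma$ is infinite, slope vectors satisfying (4) exist. By integrability, any slope vector can be combined with any positive priors. Hence each of (ii) and (iv) implies (iii). Finally, if the priors are pairwise different, exchanging two distinct twins changes $Q$. This gives (iii)⇒(i). ∎

For positive posteriors, condition (i) says that none of the log-odds $\log(\eta_j/\eta_k)$, $j\neq k$, belongs to $\mathcal M$. It concerns the labelled source only. In particular, it fails if the source is a multinomial logistic model in the features used for tilting.

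**Remark 1.** The exceptional sets cannot be omitted. Let $X\in[0,1]$, put $z=e^x$, and let $\mathcal M$ be the affine functions. Suppose the two classes have joint densities $c$ and $c(z+z^2)$. They are not twins. Tilting by $m=(2x,-x)$ gives the densities $cz^2$ and $c(1+z)$, which have the same sum.

**Remark 2.** If the $\eta_k$ are linearly independent over the field $\mathbb F$ of Lemma 1, then $\sum_k\eta_k(e^{m_k}-e^{m'_k})=0$ forces $m=m'$, and every tilt is identified. Anchor sets, in the sense that $P[\eta_k=1]>0$ for all $k$, imply this independence. Under Assumption 1, this recovers the uniqueness result of [3].

## 5. Estimation Rates

For $m\in\mathcal M^K$, write $h_m=\sum_k\eta_ke^{m_k}$.

**Assumption 2.** The space $\mathcal M$ has a basis $1,T_1,\dots,T_p$ of bounded functions, with $p\ge1$, and $\sigma(X)$ is countably generated. The tilt $Q$ has parameter $m^*$ and feature density $h$. The set $\Theta\subset\mathcal M^K$ is a compact neighbourhood of $m^*$ that contains the parameter of no other candidate.

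Corollary 1 says when such a $\Theta$ exists. If $Q$ is identified, every compact neighbourhood qualifies.

We observe $n$ labelled source points and $n$ unlabelled target points, all independent. The local minimax risk at $Q$ is
$$r_n=\inf_{\hat m}\ \sup_m\ E|\hat m-m|.$$
Here $|\cdot|$ is the Euclidean norm of the coefficients, and the supremum runs over the target tilts with $m\in\Theta$ and $\|h_m-h\|_\infty\le n^{-1/2}$. Constants may depend on $P$, $T$, $m^*$ and $\Theta$.

**Theorem 3.** *Under Assumptions 1 and 2, there are finite sets $\Delta'_{ij}\subset\Gamma$, not depending on $Q$, such that $r_n\asymp n^{-1/2}$ whenever the slopes of $Q$ satisfy $\gamma_i-\gamma_j\notin\Delta'_{ij}$ for all $i<j$.*

For two classes, the rate can be determined at every locally identified target.

**Theorem 4.** *Under Assumption 2, let $K=2$ and let $T=(T_1,\dots,T_p)$ have a Lebesgue density. Suppose that $\xi=Q[Y=1\mid X]$ is not constant. Then*

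*(i) $r_n\asymp n^{-1/2}$ if $\xi$ is not a ratio of two affine functions of $T$;*

*(ii) $r_n\asymp n^{-1/6}$ if one of $\xi$, $1/\xi$ and $1/(1-\xi)$ is an affine function of $T$;*

*(iii) $r_n\asymp n^{-1/4}$ in all other cases.*

See Appendices A.2 and A.3 for the proofs. One moment-matching estimator attains all these rates. Slow rates caused by vanishing low-order terms are familiar from finite mixtures (Chen [11], Ho and Nguyen [12]). In Theorem 4, they occur although the two classes are distinct and have positive priors. The linear probability model is one of the slowest cases.

## 6. Sample Selection Bias

Suppose that the features are always observed, but the label is observed only when $S=1$, where
$$\Pr[S=1\mid X,Y=k]=\frac1{1+e^{u_k(X)}},\qquad u_k\in\mathcal M.$$
Identification in such models is commonly obtained from an instrument, that is, a feature excluded from the selection mechanism (Wang et al. [13]).

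Let $P$ and $Q$ be the laws of $(X,Y)$ given $S=1$ and $S=0$, and let $\lambda=\Pr[S=1]$. Bayes' formula gives
$$\frac{dQ}{dP}=\frac{\lambda}{1-\lambda}\,e^{u_Y(X)},$$
so $Q$ is a tilt of $P$. The observable quantities are $\lambda$, $P$ and $Q_X$. Conversely, each candidate $Q'$ defines a population $\lambda P+(1-\lambda)Q'$ with a selection mechanism of the same form and the same observable quantities.

The results of Section 4 therefore apply without an instrument. In particular, the non-constant parts of $(u_1,\dots,u_K)$ are always determined up to at most $(2K)!/(K+1)!$ alternatives. If the selected population has no distinct twins and (4) holds, the whole population distribution is identified.

## 7. Conclusions

For continuous features, exponential tilt shift does not need anchor sets. Twins in the source are the only obstacle to generic identifiability, and linear dependence of the target classes is the only obstacle to local identifiability. At exceptional slopes, there can be exponentially more than $K!$ solutions, but the number of slope vectors is bounded in terms of $K$ alone.

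Assumption 1 excludes discrete tilt features, and also ReLU features that vanish with positive probability. For infinite-dimensional $\mathcal M$, the results concern populations only, and we claim no rate. The following questions are left open:

- The growth constant of the maximal number of slope vectors, divided by $K!$, is at least $e/2$ and at most $4$. What is its value?
- What is the slowest rate at a locally identified target when $K\ge3$?
- Can the candidates be computed efficiently from samples?

## Appendix A. Proofs

### A.1. Proof of Proposition 2

Put $b=\lfloor\sqrt K\rfloor$, $g=\lfloor(K-1)/b\rfloor$ and $d=gb$, so that $K-b\le d\le K-1$. Let $K$ be large enough that $b,g\ge2$.

*Step 1: Many bases made of shifted polynomials.* For $j=0,\dots,g-1$, define
$$I_j=\{jb-b+1,\dots,jb\}\cap\{0,\dots,d-2b+1\}.$$
These sets are disjoint. The first and the last are singletons, and the others have $b$ elements. Call $i=(i_1,\dots,i_d)$ *admissible* if exactly $b$ of its coordinates lie in each $I_j$. The number of admissible vectors is
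$$A=\frac{d!}{(b!)^g}\,b^{\,d-2b}.$$

Let $\rho_1,\dots,\rho_d$ be polynomials in $z$ of degree at most $2b-2$. For admissible $i$, the polynomials $z^{i_k}\rho_k$ have degree less than $d$. If $i_k\in I_j$, a suitable choice of $\rho_k$ makes $z^{i_k}\rho_k$ equal to any prescribed one of $z^{jb},\dots,z^{jb+b-1}$. Hence the determinant of $(z^{i_k}\rho_k)_{k\le d}$ is a non-zero polynomial in the coefficients of the $\rho_k$.

Choose the $\rho_k$ generically. Then these determinants are non-zero for all admissible $i$, and the $\rho_k$ are pairwise non-proportional, of degree $2b-2$, with non-zero constant terms. Next, choose $\rho_0$ of degree less than $d$ outside finitely many hyperplanes, so that all coefficients in
$$\rho_0=\sum_{k=1}^dc_k(i)\,z^{i_k}\rho_k$$
are non-zero for all admissible $i$. A set $\mathcal I$ of at least $2^{-d}A$ admissible vectors shares one sign pattern. After changing the signs of some $\rho_k$, we have $c_k(i)>0$ for all $k$ and all $i\in\mathcal I$.

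*Step 2: Positivity.* Put
$$a_k=(z-1)\rho_k+\varepsilon\quad(k\le d),\qquad a_{d+1}=1,\qquad H=(z-1)\rho_0+1,$$
and let $i_{d+1}=0$. For $\varepsilon=0$ and $i\in\mathcal I$, the $z^{i_k}a_k$, $k\le d+1$, form a basis of the polynomials of degree at most $d$. In this basis, $H$ has the positive coordinates $(c(i),1)$. Fix $\varepsilon>0$ so small that the basis property and the positivity of the coordinates persist for all $i\in\mathcal I$.

For $d+1<k\le K$, put $a_k=z+k$ and $i_k=3k$, and add $z^{i_k}a_k$ to $H$. For every $i\in\mathcal I$, we now have
$$H=\sum_{k=1}^K\tilde c_k(i)\,z^{i_k}a_k,\qquad\tilde c_k(i)>0,$$
with linearly independent summands. For small $\varepsilon$, the $a_k$ are pairwise non-proportional and have non-zero constant terms.

*Step 3: The distributions.* Since all $a_k(1)>0$, the functions $a_k(e^x)$ are positive on a compact interval around $0$. On this interval, let the source have joint density proportional to $a_k(e^x)$. There are no distinct twins: an identity $a_j(z)=cz^\theta a_k(z)$ would extend to all $z>0$, and letting $z\to0$ would give $\theta=0$.

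Each $i\in\mathcal I$ defines a tilt with joint density proportional to $\tilde c_k(i)e^{i_kx}a_k(e^x)$. These tilts have different slope vectors and the same feature distribution. They are locally identified by Corollary 1. Finally, $b!\le e\sqrt b\,(b/e)^b$ gives
$$|\mathcal I|\ge d!\,(e/2)^d\,(e\sqrt b)^{-g}\,b^{-2b}\ge K!\,(e/2)^K\exp\big(-O(\sqrt K\log K)\big).\qquad∎$$

### A.2. Proof of Theorem 3

Let $H_1,H_2,\dots$ enumerate a countable algebra that generates $\sigma(X)$, and put $\Phi=(2^{-j}\mathbf 1_{H_j})_{j\ge1}\in\ell^2$. Then $\|f\|_*=\|E_P[f\Phi]\|$ is a norm on the bounded elements of $L^0$, and $\|f\|_*\le\|f\|_\infty$.

**Lemma A1.** *Under Assumption 2, $r_n\asymp n^{-1/(2\kappa)}$ if the following conditions hold for an integer $\kappa\ge1$.*

*(a) For some $c>0$, $\|h_m-h\|_*\ge c\,|m-m^*|^\kappa$ for all $m$ near $m^*$.*

*(b) There is a curve $m(t)=m^*+tv+O(t^2)$ with $\|h_{m(t)}-h\|_\infty=O(|t|^\kappa)$, where $v$ is not a constant vector of the form $(a,\dots,a)$.*

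**Proof.** Put $G(m)=E_P[e^{m_Y(X)}\Phi]=E_P[h_m\Phi]$. Let $\hat G$ be its empirical version on the source sample, and let $\bar\Phi$ be the mean of $\Phi$ on the target sample. Let $\hat m$ be a measurable minimiser of $\|\hat G(\cdot)-\bar\Phi\|$ over $\Theta$. If the true parameter is $m$, then
$$\|h_{\hat m}-h_m\|_*\le2\sup_\Theta\|\hat G-G\|+2\|\bar\Phi-G(m)\|.$$
The last norm has expectation at most $n^{-1/2}$.

Let $D$ bound the parameter norms on $\Theta$, let $B$ bound $|T|$, and let $P_n$ be the empirical source measure. The exponential series gives
$$E\sup_\Theta\|\hat G-G\|\le e^D\sum_{k=1}^K\sum_{j\ge0}\frac{D^j}{j!}\,E\big\|(P_n-P)\big[\mathbf 1_{\{Y=k\}}T^{\otimes j}\otimes\Phi\big]\big\|\le\frac{Ke^{D+DB}}{\sqrt n}.$$

Since $\Theta$ is compact and contains no other candidate, (a) holds on all of $\Theta$ with a smaller $c$. Apply it to $\hat m$ and to $m$, where $\|h_m-h\|_\infty\le n^{-1/2}$. The triangle inequality and Jensen's inequality give $E|\hat m-m|=O(n^{-1/(2\kappa)})$.

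For the lower bound, subtract $\log E_P[h_{m(t)}]=O(|t|^\kappa)$ from all components of $m(t)$. This gives tilts that still satisfy the bound in (b). By the condition on $v$, their distance from $m^*$ is of order $|t|$. Since $h$ is bounded away from zero, their feature distributions have $\chi^2$-divergence $O(t^{2\kappa})$ from $Q_X$.

Take $t=c'n^{-1/(2\kappa)}$ with a small $c'>0$. Then this tilt and $Q$ both enter the supremum defining $r_n$, and the laws of their samples have total variation distance at most $1/2$. Le Cam's two-point argument gives $r_n\ge c''t$ for some $c''>0$. ∎

The derivative of $m\mapsto h_m$ at $m^*$ is $L(v)=\sum_kq_kv_k$. If $L$ is injective, Taylor's formula gives (a) and (b) with $\kappa=1$.

To prove Theorem 3, put $T_0=1$ and apply Lemma 2 to the $K(p+1)$ functions $\eta_kT_l$. Let $\Delta'_{ij}$ collect, over all patterns in all $\mathcal S_B$, the differences between a coordinate of class $i$ and a coordinate of class $j$. Assign the slope $\gamma_k$ to every function of class $k$. Under the hypothesis of the theorem, no block of the resulting partition mixes two classes. Hence $L(v)=0$ implies $q_kv_k=0$ for every $k$, and so $v=0$. ∎

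### A.3. Proof of Theorem 4

Since $T$ has a density, a non-zero polynomial in $T$ is non-zero almost surely.

The equation $L(v)=0$ reads $\xi\,(v_2-v_1)=v_2$. It has a solution $v\ne0$ if and only if $\xi$ is a ratio of affine functions. Thus $L$ is injective in case (i), and the claim follows from Lemma A1.

In the other cases, fix such a solution $v$. Then $v_1\neq v_2$ and
$$\xi=\frac{v_2}{v_2-v_1},\qquad q_1=\psi v_2,\qquad q_2=-\psi v_1,\qquad\text{where }\psi=\frac h{v_2-v_1}\ne0\ \text{a.s.}$$
Since $\xi$ is not constant, $v_1$ and $v_2$ are linearly independent. This has three consequences.

- The polynomials $v_1$ and $v_2$ are coprime and not both constant. Therefore $L(u)=\psi(v_2u_1-v_1u_2)$ vanishes only for $u\in\mathbb Rv$.
- At most one of $v_1$, $v_2$, $v_1-v_2$ and $v_1-2v_2$ is constant.
- By comparing degrees, $\xi$, $1/\xi$ and $1/(1-\xi)$ are affine exactly when $v_1-v_2$, $v_2$ and $v_1$, respectively, are constant.

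In case (iii), none of $v_1$, $v_2$ and $v_1-v_2$ is constant. Put
$$\kappa=2,\qquad w=0,\qquad W=\tfrac12\,\psi\,v_1v_2(v_1-v_2).$$

In case (ii), we may assume that $v_2$ or $v_1-v_2$ is constant, after exchanging the labels if necessary. Then $v_2(v_1-v_2)$ is affine. Put
$$\kappa=3,\qquad w=\big(0,\ \tfrac12v_2(v_1-v_2)\big),\qquad W=\tfrac16\,\psi\,v_1v_2(v_1-v_2)(v_1-2v_2).$$

In both cases, $W$ is bounded and $W/\psi$ has degree exactly three. Every $L(u)/\psi$ has degree at most two, so $W$ is not in the range of $L$.

Let $U$ be a complement of $\mathbb Rv$ in $\mathcal M^2$. By the inverse function theorem, $m=m^*+tv+t^2w+u$ with $(t,u)\in\mathbb R\times U$ parametrises a neighbourhood of $m^*$. At $u=0$, the coefficients of $t$, $t^2$ and $t^3$ in $h_m-h$ are
$$L(v)=0,\qquad\sum_kq_k\big(w_k+\tfrac12v_k^2\big),\qquad\sum_kq_k\big(v_kw_k+\tfrac16v_k^3\big).$$
In case (iii), the second coefficient equals $W$. In case (ii), the second vanishes and the third equals $W$. Hence, in the supremum norm,
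$$h_m-h=L(u)+t^\kappa W+O\big(|t||u|+|u|^2+|t|^{\kappa+1}\big).$$

Setting $u=0$ gives condition (b) of Lemma A1. The linear map $(u,a)\mapsto L(u)+aW$ is injective on $U\times\mathbb R$. For small $(t,u)$, we therefore obtain
$$\|h_m-h\|_*\ge c\,(|u|+|t|^\kappa)\ge c'\,|m-m^*|^\kappa,$$
which is condition (a). ∎
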